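# A Short Proof of Vaidya's Decrease Theorem for the Center of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P=\{x: Ax\ge b\}$ be bounded and contain a point with $Ax>b$, and let $\omega$ maximize $F(x)=\sum_i\ln(a_i^Tx-b_i)$. Vaidya proved that optimizing the linear part of $F$ over a suitable ellipsoid around an interior point gains a fixed amount when the point is far from $\omega$, and a fixed fraction of the remaining gap when it is near. We derive both statements, for his full range of parameters and with better constants, from the series for the logarithm and one inequality. The inequality holds at every interior point and is proved by expanding a square. His bound on the number of steps needed to approximate $\omega$ from a given interior point follows directly.

## §1. Introduction

Let $A\in R^{m\times n}$ have rows $a_i^T$, let $b\in R^m$, and write $s_i(x)=a_i^Tx-b_i$. Call $x$ *interior* if every $s_i(x)$ is positive. Throughout, the polytope

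$$P=\{x: Ax\ge b\}$$

is bounded and has an interior point. Its *center* $\omega$ is the maximizer of $F(x)=\sum_{i=1}^m\ln s_i(x)$. We work with the potential

$$f(x)=F(\omega)-F(x),$$

so that $f\ge 0$, $f(\omega)=0$, and $\nabla f(\omega)=0$. For an interior point $y$, put

$$\|h\|_y^2=h^T\nabla^2f(y)\,h=\sum_{i=1}^m\left(\frac{a_i^Th}{s_i(y)}\right)^2 .$$

This defines a norm, since boundedness of $P$ forces $A$ to have rank $n$. A norm without a subscript is Euclidean. Nearness to the center is measured by the ellipsoids

$$\Sigma(\delta)=\{x:\|x-\omega\|_\omega\le\delta\}.$$

The main result of Vaidya [7, Lemma 5.3] is that a suitable step in the Newton direction lowers $f$ by a fixed amount from a point outside $\Sigma(\delta)$, and by a fixed fraction from a point inside. The error of the linear approximation to $f$ is read off from a power series. The real task is to show that the gradient of $f$ is large enough. For this, [7] uses an auxiliary convex function, a division of the coordinates into large and small ones, and four cases.

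The usual route today is the theory of self-concordant functions of Nesterov and Nemirovskii [6]; see also [2, §9.6], [3], and [5, §4.1]. Besides the upper estimate for $f$, it uses the global lower estimate

$$f(y+h)\ge f(y)+\nabla f(y)^Th+\|h\|_y-\ln(1+\|h\|_y).$$

Applied at the current point and optimized over $h$, this bounds $f$ above in terms of the gradient, provided the gradient is small. Applied at $\omega$, it bounds $f$ below in terms of the distance to $\omega$. Large gradients are treated separately. For polytopes, the first application can be replaced by constructing a dual feasible point from the Newton direction (see [8]).

The proof given here needs no lower estimate for $f$, no duality, and no distinction between large and small gradients or coordinates. Their place is taken by one short computation with two vectors, Lemma 2, which serves both halves of the theorem. We have not found that lemma in the literature.

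The other ingredients are known. Lemma 1 is Vaidya's Lemma 5.1. The idea of testing the gradient in the direction of the center, and the expression this produces, are also his [7, (5.1)–(5.5)]. Bounding the length of a vector of nonnegative products by the sum of its entries is a familiar step in proofs of quadratic convergence (see [8]). All of these are proved below where they are used.

## §2. Local Decrease of the Potential

Fix an interior point $x_0$. Let $\eta=\nabla f(x_0)$ and $H=\nabla^2f(x_0)$, and set

$$E(r)=\{x:\|x-x_0\|_{x_0}\le r\},\qquad \lambda=(\eta^TH^{-1}\eta)^{1/2},\qquad \rho=\|x_0-\omega\|_\omega .$$

The number $\lambda$ is the Newton decrement. By the Cauchy–Schwarz inequality,

$$|\eta^Th|\le\lambda\|h\|_{x_0},\tag{1}$$

with equality for multiples of $H^{-1}\eta$. Hence the minimum of $\eta^T(x-x_0)$ over $E(r)$ is $-\lambda r$.

For $0\le r<1$ let $\varphi(r)=\sum_{j\ge2}r^j/j=-r-\ln(1-r)$. Termwise comparison gives

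$$\varphi(r)\le\frac{r^2}{2}+\frac{r^3}{3(1-r)}\le\frac{r^2}{2(1-r)},\qquad \varphi(tr)\le t^2\varphi(r)\quad(0\le t\le1).\tag{2}$$

We state two lemmas and the theorem here and prove them in Section 3. The first lemma controls the power series of $f$.

**Lemma 1.** *If $y$ is interior and $\|h\|_y\le r<1$, then $y+h$ is interior and*

$$\left|f(y+h)-f(y)-\nabla f(y)^Th-\tfrac12\|h\|_y^2\right|\le\varphi(r)-\tfrac12r^2 .$$

*In particular, $f(y+h)\le f(y)+\nabla f(y)^Th+\varphi(r)$.*

The second shows that the gradient can be small only near the center.

**Lemma 2.** *At every interior point $x_0$,*

$$\lambda\ge\frac{\rho}{\sqrt{1+\rho^2}} .$$

Together they give the decrease theorem.

**Theorem 3.** *Let $0<\delta<0.7$ and $0<\varepsilon<1$, and put*

$$\alpha=\frac{\delta}{\sqrt{1+\delta^2}},\qquad \beta=\sqrt{\frac{2(1-\delta)}{1+\delta^2}},\qquad r_0=\begin{cases}\varepsilon,& x_0\notin\Sigma(\delta),\\ \varepsilon\sqrt{f(x_0)},& x_0\in\Sigma(\delta).\end{cases}$$

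*Then $r_0<1$, the minimizer $\hat x$ of $\eta^Tx$ over $E(r_0)$ is interior, and the following hold.*

(a) *If $x_0\notin\Sigma(\delta)$, then $f(\hat x)-f(x_0)\le-\alpha\varepsilon+\varphi(\varepsilon)$.*

(b) *If $x_0\in\Sigma(\delta)$, then $f(\hat x)\le\bigl(1-\beta\varepsilon+\varphi(\varepsilon)\bigr)f(x_0)$.*

*More generally, for $0<\kappa\le1$, statements* (a) *and* (b) *hold with $\kappa\alpha,\kappa\beta$ in place of $\alpha,\beta$ for every interior point $\hat x$ such that*

$$f(\hat x)-f(x_0)\le-\kappa\lambda r_0+\varphi(r_0).\tag{3}$$

Vaidya's Lemma 5.3 consists of (a) and (b) with three replacements:

- $\alpha$ is replaced by the smaller number $\delta(1-\delta)/(2(1+\delta))$;
- $\beta$ is replaced by the smaller number $\sqrt{1-\delta}$;
- $\varphi(\varepsilon)$ is replaced by the larger number $\varepsilon^2/2+\varepsilon^3/(3(1-\varepsilon))$.

Theorem 3 therefore contains it. The rest of this section applies the theorem to his algorithm and is not needed in Section 3.

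We treat exact and approximate Hessians together. Alongside the line search of [7] we allow the explicit damped step of [6]. The input is an interior point $z_0$ and a tolerance $\theta$.

**Algorithm.** For $k=1,2,\dots$, with $x_0=z_{k-1}$:

1. If $\eta=0$, output $x_0$, which is the center, and stop.
2. Take a symmetric matrix $B$ with $H/1.1\preceq B\preceq1.1H$ and solve $B\xi=\eta$. Put $d=-\xi/\|\xi\|_{x_0}$ and $\sigma=-\eta^Td$.
3. Let $z_k$ be either the minimizer of $f$ on the line $x_0+td$, or the point $x_0+\frac{\sigma}{1+\sigma}d$.
4. If $D_k=f(z_{k-1})-f(z_k)=F(z_k)-F(z_{k-1})$ is less than $\theta/3$, output $z_k$ and stop.

**Corollary 4.** *If $f(z_0)\le M$ and $0<\theta\le1/20$, the algorithm stops within $50M+\log_{3/2}(1/\theta)+2$ steps, at a point where $f<\theta$.*

PROOF. The bounds on $B$ give

$$\eta^T\xi=(\eta^TB^{-1}\eta)^{1/2}(\xi^TB\xi)^{1/2}\ge\lambda\|\xi\|_{x_0}/1.1,$$

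so $\sigma\ge\lambda/1.1$. By Lemma 1, $f(x_0+rd)-f(x_0)\le-\sigma r+\varphi(r)$ for $0\le r<1$, and the right side is least at $r=\sigma/(1+\sigma)$. Thus either choice of $z_k$ satisfies (3) with $\kappa=1/1.1$, for all admissible $\delta$ and $\varepsilon$.

Take $\delta=1/4$, so that $\kappa\alpha>0.22$ and $\kappa\beta>1.08$. Use (a) with $\varepsilon=1/5$ and (b) with $\varepsilon=1/2$. Since $\varphi(1/5)<0.024$ and $\varphi(1/2)<0.2$, we obtain

$$D_k\ge\min\left\{\frac1{50},\ \frac{f(z_{k-1})}{3}\right\}.\tag{4}$$

If $D_k<\theta/3$, then (4) gives $f(z_k)\le f(z_{k-1})<\theta$, so the output is correct.

By (4), at most $50M$ steps begin with $f\ge3/50$, and each later step multiplies $f$ by at most $2/3$. After $\lceil\log_{3/2}(1/\theta)\rceil$ of these later steps we have $f<\theta/3$, and the next step is the last. ∎

The stopping argument in [7] also uses the fraction $1/3$. The parameters $\delta=\varepsilon=1/2$ quoted there yield only about $0.145$ in his Lemma 5.3, and (4) repairs this.

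We now count operations. A square root or logarithm counts as one operation. As in [7], the cost of an exact line search is not included; with the explicit step nothing is left out. For $B=H$, a step costs $O(mn^2+n^3)$, so under the hypotheses of Corollary 4 the total is

$$O\bigl((mn^2+n^3)(M+\log(1/\theta))\bigr).$$

The faster variant sketched in [7] uses Karmarkar's rank-one updates [4]. Keep $B=\sum_ia_ia_i^T/c_i^2$, starting from $c_i=s_i(z_0)$, and reset $c_i$ to $s_i(z_k)$ whenever $(s_i(z_k)/c_i)^2$ leaves $[1/1.1,\,1.1]$. After a reset, $B^{-1}$ is updated in $O(n^2)$ operations by the Sherman–Morrison formula. The rest of a step costs $O(mn)$.

To count the resets we charge long steps to the decrease in potential, as Anstreicher [1] does for Karmarkar's algorithm. Let

$$t_{ik}=\ln\frac{s_i(z_{k-1})}{s_i(z_k)},\qquad \tau_{ik}=\min\{1,|t_{ik}|\}.$$

Between successive settings of $c_i$, the numbers $\tau_{ik}$ add up to at least $\frac12\ln1.1$. So there are $O(\sum_{i,k}\tau_{ik})$ resets.

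For an explicit step, $e^{-t_{ik}}=1+v_i$ with $\|v\|<1$, and $\tau_{ik}\le2|v_i|$. Hence $\sum_i\tau_{ik}^2\le4$. For an exact line search, $\nabla f(z_k)^T(z_{k-1}-z_k)=0$, which says that $\sum_i(e^{t_{ik}}-1)=0$. Since $e^t-1-t\ge\frac13\min\{1,t^2\}$ for all real $t$,

$$D_k=-\sum_it_{ik}=\sum_i(e^{t_{ik}}-1-t_{ik})\ge\frac13\sum_i\tau_{ik}^2 .$$

In both cases $\sum_i\tau_{ik}\le\sqrt m\,(2+D_k)$, by the Cauchy–Schwarz inequality. As $\sum_kD_k\le M$, Corollary 4 bounds the total work by

$$O\bigl((mn+m^{1/2}n^2)(M+\log(1/\theta))\bigr),$$

once the first $B^{-1}$ is available. This is the bound stated in [7]. Forming that first inverse takes a further $O(mn^2)$ operations, which [7] does not list.

## §3. Proofs of the Lemmas and the Theorem

PROOF OF LEMMA 1. Let $v_i=a_i^Th/s_i(y)$, so that $\|v\|=\|h\|_y\le r<1$. Then $s_i(y+h)=s_i(y)(1+v_i)>0$, and

$$f(y+h)-f(y)=-\sum_i\ln(1+v_i)=\sum_{j\ge1}\frac1j\sum_i(-v_i)^j .$$

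The terms $j=1$ and $j=2$ are $\nabla f(y)^Th$ and $\frac12\|h\|_y^2$. The remaining terms total at most $\varphi(r)-\frac12r^2$ in absolute value, because $\sum_i|v_i|^j\le r^{j-2}\|v\|^2\le r^j$. ∎

PROOF OF LEMMA 2. We may assume $x_0\ne\omega$. Measure the change in each slack against its value at $\omega$ and against its value at $x_0$:

$$p_i=\frac{s_i(x_0)-s_i(\omega)}{s_i(\omega)},\qquad u_i=\frac{s_i(x_0)-s_i(\omega)}{s_i(x_0)} .$$

Then $\|p\|=\rho>0$ and $\|u\|=\|x_0-\omega\|_{x_0}>0$. The difference of these two ratios equals their product:

$$p_i-u_i=p_iu_i\ge0 .$$

So $p-u$ is a nonnegative vector whose entries sum to $g=p^Tu$, and therefore $\|p-u\|\le g$. Also, by $\nabla f(\omega)=0$ and (1),

$$g=\sum_i(p_i-u_i)=\bigl(\nabla f(x_0)-\nabla f(\omega)\bigr)^T(x_0-\omega)\le\lambda\|u\| .$$

Expand $\|p-u\|^2$, and use $2g\le\rho^2+g^2/\rho^2$:

$$\|u\|^2=\|p-u\|^2+2g-\rho^2\le g^2\left(1+\frac1{\rho^2}\right)\le\lambda^2\|u\|^2\left(1+\frac1{\rho^2}\right).$$

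Dividing by $\|u\|^2$ proves the lemma. ∎

PROOF OF THEOREM 3. In each case we check that $r_0<1$ and bound the right side of (3).

*Case* (a). Here $r_0=\varepsilon<1$ and $\rho>\delta$. Lemma 2 gives $\lambda\ge\alpha$, so

$$-\kappa\lambda r_0+\varphi(r_0)\le-\kappa\alpha\varepsilon+\varphi(\varepsilon).$$

*Case* (b). Here $\rho\le\delta<0.7$. Lemma 1 at $y=\omega$, together with (2), gives

$$f(x_0)\le\varphi(\rho)\le\frac{\rho^2}{2(1-\delta)}<1 .$$

Thus $r_0<1$, and Lemma 2 gives $\lambda^2\ge\rho^2/(1+\delta^2)\ge\beta^2f(x_0)$. By (2) with $t=\sqrt{f(x_0)}$,

$$-\kappa\lambda r_0+\varphi(r_0)\le\bigl(-\kappa\beta\varepsilon+\varphi(\varepsilon)\bigr)f(x_0).$$

This proves the assertion about points satisfying (3). Finally, the minimizer $\hat x$ of $\eta^Tx$ over $E(r_0)$ has $\eta^T(\hat x-x_0)=-\lambda r_0$. By Lemma 1 at $y=x_0$, it is interior and satisfies (3) with $\kappa=1$. ∎
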